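# Quantum Reinforcement Learning Without Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantum reinforcement learning (QRL) keeps states, actions and rewards in quantum registers throughout the interaction. In the framework of Tavakoli and Heidari, the trainable policy is a single controlled unitary, applied repeatedly to an action register that is never reset. Such an agent cannot erase its previous action. In this paper, we determine how much it can earn in the long run. For a communicating Markov decision process (MDP) and a large finite memory, the answer is the usual linear program with one more constraint: the action must be at least as informative about the next state as about the current state. A von Neumann entropy version of this formula applies to every finite-dimensional quantum environment. There it bounds every trainable control basis and is attained by three conditional layers. We also show that, at every discount factor and memory size, unitary policies match all stationary unital policies, and that permutations suffice in an MDP. Finally, for regular environments, we show that a memory of dimension $m$ falls short of the limit by $(C+o(1))/\log^2m$, and we identify $C$.

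## 1 Introduction

Reinforcement learning (RL) studies agents that repeatedly observe a state and choose an action. Classical RL takes for granted that the new action can overwrite the old one. Overwriting is logically irreversible [Lan61]. It can be postponed by keeping a history [Ben73], but a finite memory eventually fills up.

This matters in the fully quantum framework of [TH26]. There, agent and environment take turns acting on fixed registers through conditional quantum channels (CQCs). The policies that are trained are conditional parameterized quantum circuits (CPQCs), that is, unitaries on the action register controlled by the state register in a trainable basis. The same CPQC is used for infinitely many steps, and no fresh action register is supplied. The algorithm of [TH26] finds stationary points within this class, which leaves a prior question open: *how good is the best policy in the class?*

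The answer can be far below the ordinary optimum. In a contextual bandit, an agent that reads the context but cannot erase does no better in the long run than a constant action. In other environments it can dispose of entropy through its actions, so that even actions with no reward become valuable.

Several lines of work are related. Still et al. [SSBC12] identify dissipation with the gap between the information a system holds about its present input and about its next input, for inputs without feedback. Fiderer et al. [FBSB25] allow feedback and study work extraction from a heat bath. Entropy accumulation limits quantum finite automata [Nay99], while non-unital noise can replace fresh ancillas in a computation [BGH13]. Information constraints on long-run payoffs also arise when actions carry messages [GHN06, WCG25]. These works do not determine the reward of a reversible agent.

The closest result is Wilming's theorem on reversible catalysis [Wil21]. His formula for catalytic work extraction is our value formula in the case where the environment outputs the same state on every input. For catalytic state conversions, [BNW22] bounds the catalyst dimension from below using the variance of surprisal. Corrections of order $1/\log^2m$ also appear in the finite-size Landauer principle [RW14]. In our problem, the agent's output determines its next input, the agent may be unable to modify the state register, and it must start from a prescribed state.

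**Our contributions.** We first prove that randomization, dephasing and all other unital operations give a stationary policy no advantage over a unitary with the same memory. In an MDP, quantum memory gives no advantage over classical reversible memory (Theorem 1).

Our main result is a single-letter convex program for the optimal long-run value (Theorem 2). For an MDP with state $S$, action $A$ and next state $S'$, it reads
$$
\max\ \mathbb E\,r(S,A)\qquad\text{subject to}\qquad S'\sim S,\qquad I(A;S)\le I(A;S').
$$

Finally, for regular environments we find the rate at which finite memories approach this value, with matching constants in the upper and lower bounds (Theorem 3).

## 2 Preliminaries

### 2.1 Markov decision processes

An MDP has finite state and action sets, transition probabilities $P(s'\mid s,a)$ and expected rewards $r(s,a)$. It is *communicating* if the uniformly random policy induces an irreducible chain. Its optimal average reward is then the maximum of $\mathbb E\,r(S,A)$ over all laws $\mu(s,a)P(s'\mid s,a)$ under which $S$ and $S'$ have the same distribution [Put94].

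### 2.2 Entropy and majorization

Logarithms are natural. We write $H$ for von Neumann entropy and $D$ for relative entropy. We use data processing, joint convexity of $D$, Pinsker's inequality and concavity of conditional entropy [Wil17]. Klein's inequality states that
$$\operatorname{Tr}[G(X)-G(Y)-G'(Y)(X-Y)]\ge0$$
for $X\ge0$, $Y>0$ and $G$ convex, continuous on $[0,\infty)$ and differentiable on $(0,\infty)$ [Car10].

Majorization of Hermitian matrices refers to their spectra. A channel is *unital* if it fixes the identity, and its output is then majorized by its input. We also use the following facts [MOA11].

- If $X\prec Y$, then $\operatorname{Tr}QX$ is at most the inner product of the decreasingly sorted spectra of $Q$ and $Y$.
- The spectrum of a sum is majorized by the sum of the sorted spectra (Ky Fan).
- Let $x,y$ be nonnegative vectors. If, for every $k$, the $k$ largest entries of $x$ sum to at most those of $y$, then $x\le By$ entrywise for some doubly stochastic $B$. If $x\prec y$, then $x=By$.

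## 3 Reinforcement learning without erasure

### 3.1 Environment and policy channels

Consider the framework of [TH26] with a time-independent environment and with each reward swapped into a blank storage register. After the stored rewards are traced out, the environment is a channel $\mathcal E$ on $\mathcal H=\mathcal H_S\otimes\mathcal H_A$. Its expected reward on input $\rho$ is $\operatorname{Tr}R\rho$ for an observable $R$.

We enlarge the action register by a memory $M=\mathbb C^m$ that the environment ignores. Identity factors on $M$ are suppressed. The following definition treats classical and quantum state registers together.

**Definition 1 (Block model).** Fix an orthogonal decomposition of $\mathcal H_S$, and let $\mathcal H=\bigoplus_s\mathcal H_s$ be the induced decomposition. A *block operator* has the form $\bigoplus_sX_s$. We assume that $R$ is a block operator and that $\mathcal E$ preserves block operators. A *policy* $\Pi$ applies a channel $\Pi_s$ to each block $\mathcal H_s\otimes M$. It is *unitary*, or *unital*, if every $\Pi_s$ is.

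Two cases matter.

In the *observed* model, $\mathcal H_s=|s\rangle\otimes\mathcal H_A$, and unitary policies are the CPQCs controlled in the computational basis. An MDP is the instance
$$
\mathcal E(\rho)=\sum_{s,a,s'}P(s'\mid s,a)\,\langle s,a|\rho|s,a\rangle\,|s',a\rangle\langle s',a|,\qquad R=\sum_{s,a}r(s,a)|s,a\rangle\langle s,a|.
$$

In the *one-block* model, $\mathcal E$ and $R$ are arbitrary. Unitary policies then include the CPQCs in every control basis. Conversely, three CPQCs suffice to implement any unitary policy. Throughout, circuits are assumed fully expressive.

**Proposition 1.** *Every unitary on $SAM$ can be implemented by three CPQCs controlled on $S$, using an additional target register $B$ of dimension $\dim\mathcal H_S$ that starts and ends in $|0\rangle$.*

*Proof.* The first layer maps $|s,j\rangle_{SB}$ to $|s,j+s\rangle$. The second subtracts $B$ from $S$, applies the desired unitary to $BAM$, and adds $B$ to $S$. It commutes with the cyclic shift of $S$, so it is controlled on $S$ in the Fourier basis. The third layer is the inverse of the first. ∎

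### 3.2 Discounted value and entropy balance

The interaction starts from $\rho^{(0)}=\rho_0\otimes|0\rangle\langle0|$, where $\rho_0$ is any block state. Put $\omega_0=\Pi\rho^{(0)}$ and $\omega_{t+1}=\Pi\mathcal E\omega_t$. The *occupancy state* $\omega=(1-\gamma)\sum_t\gamma^t\omega_t$ is the unique solution of
$$
\omega=\Pi\big(X(\omega)\big),\qquad X(\omega)=(1-\gamma)\rho^{(0)}+\gamma\mathcal E\omega. \tag{1}
$$
The normalized return is $u_\Pi=\operatorname{Tr}R\omega$. Let $u_m(\gamma)$ be its maximum over unitary policies, which is nondecreasing in $m$. Define
$$
\underline u_m=\liminf_{\gamma\to1}u_m(\gamma),\qquad \overline u_m=\limsup_{\gamma\to1}u_m(\gamma).
$$

For a block state $\rho$ on $\mathcal H$, set
$$
b_s(\rho)=\operatorname{Tr}\rho_s-\operatorname{Tr}(\mathcal E\rho)_s,\qquad \Delta(\rho)=H(\rho)-H(\mathcal E\rho).
$$
We call $\rho$ *balanced* if $b(\rho)=0$. The function $\Delta$ is concave, since it is the conditional entropy of a Stinespring ancilla given the output. Its maximum over all states is the thermodynamic capacity of [FBB19] for trivial Hamiltonians.

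For $\rho>0$, let $P_\rho(s,s')=\operatorname{Tr}[\mathcal E(\rho_s)]_{s'}/\operatorname{Tr}\rho_s$. The zero pattern of this stochastic matrix does not depend on $\rho$. The environment is *communicating* if the matrix is irreducible, which is automatic with one block.

In a communicating environment, there is a unique balanced state $\nu>0$ that is a multiple of the identity in each block. It describes the uniformly random policy. Balance gives $\Delta(\nu)=D(\mathcal E\nu\|\nu)\ge0$. We call the environment *cooling* if $\mathcal E\nu\ne\nu$.

## 4 Optimal policies without erasure

### 4.1 Reduction to unitary policies

**Theorem 1 (Unitary policies suffice).** *Fix $\gamma$ and $m$. For every unital policy $\Pi$, there is a unitary policy $\mathcal U$ with $u_{\mathcal U}\ge u_\Pi$. In the observed model of an MDP with diagonal $\rho_0$, one can take $\mathcal U$ to be a state-controlled permutation of the action and memory basis.*

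The proof combines passive rearrangement [Len78] and the performance-difference argument [KL02] with a fixed point.

*Proof.* Define a Hermitian block operator $Q$ by $\operatorname{Tr}Q\omega=\sum_t\gamma^t\operatorname{Tr}R(\Pi\mathcal E)^t\omega$. Every block state $\omega$ then satisfies
$$
\operatorname{Tr}Q\,\Pi(X(\omega))=u_\Pi+\operatorname{Tr}(Q-R)\omega .
$$
In each block, fix an eigenbasis of $Q_s$ ordered by decreasing eigenvalue. For a block state $X$, let $X^\downarrow$ place the decreasingly sorted eigenvalues of each $X_s$ on this basis. Since $\Pi$ is unital, $\operatorname{Tr}Q\,\Pi(X)\le\operatorname{Tr}QX^\downarrow$.

The map $\omega\mapsto X(\omega)^\downarrow$ is continuous on the compact convex set of block states. By Brouwer's theorem, it has a fixed point $\omega$. Choose a unitary policy with $\mathcal U(X(\omega))=\omega$. By (1), $\omega$ is the occupancy state of $\mathcal U$. Moreover,
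$$
\operatorname{Tr}Q\omega\ge\operatorname{Tr}Q\,\Pi(X(\omega))=u_\Pi+\operatorname{Tr}Q\omega-u_{\mathcal U}.
$$
This proves the first claim. The second is proved in Appendix A. ∎

### 4.2 Infinite-horizon value

Consider the convex program
$$
g^*=\max\{\operatorname{Tr}R\rho:\ \rho\text{ a block state on }\mathcal H,\ \ b(\rho)=0,\ \ H(\mathcal E\rho)\le H(\rho)\}. \tag{2}
$$

**Theorem 2 (Value without erasure).** *In every communicating environment and for every initial block state,*
$$
\overline u_m\le g^*\ \text{ for all }m,\qquad\qquad \lim_{m\to\infty}\underline u_m=g^*.
$$
*The upper bound also holds for time-varying unital policies, and for memories that grow with $\gamma$ subject to $(1-\gamma)\log m\to0$.*

Thus the constraint binds until the number of memory qubits is comparable to the horizon. In the one-block model, (2) bounds every CPQC, and Proposition 1 attains it in the limit with three layers.

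The upper bound is an entropy balance. Achievability splits into two cases. If the environment is not cooling, feasibility forces equality in data processing, which yields an exactly invariant state of system and memory. If it is cooling, we build an almost invariant state and periodically use the environment to reset the memory. Theorem 1 then replaces the whole procedure by one unitary. Appendices B and C give the proof.

**Corollary 1.** *For a communicating MDP in the observed model,*
$$
g^*=\max\{\mathbb E\,r(S,A):\ S'\sim S,\ \ I(A;S)\le I(A;S')\}.
$$
*Moreover:*

1. *In a contextual bandit, $g^*$ is the value of the best constant action.*
2. *If all transition probabilities are positive and the ordinary linear program has a unique maximizer, which uses at least two actions, then $g^*$ is strictly below the ordinary optimum.*
3. *If the relabelings of states and actions that preserve $P$ and $r$ act transitively on states, then $g^*$ is also the limiting value of single CPQCs with a trainable basis.*

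*Proof.* Dephasing $\rho$ preserves $\mathcal E\rho$ and the reward, and does not lower $H(\rho)$. So we may take $\rho$ diagonal, and then $\Delta=H(S\mid A)-H(S'\mid A)$. Under balance, this equals $I(A;S')-I(A;S)$.

In case 1, $I(A;S')=0$, so $A$ must be independent of $S$. In case 2, the ordinary maximizer is deterministic. It has $H(A\mid S)=0<H(A\mid S')$ and is therefore infeasible.

In case 3, dephase a maximizer of the one-block program and average it over the symmetries. By concavity, it still has $\Delta\ge0$. It is now balanced, since $S$ and $S'$ are both uniform. The observed and one-block values therefore agree, and the trainable-basis value lies between them. ∎

The constraint has a reading in terms of bits-back coding [TBB19]. Storing the old action, given the new state, adds $H(A\mid S')$ to the memory. Drawing the next action from the stored data removes $H(A\mid S)$.

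**Example 1 (Guess or write).** Take $n\ge2$ states. The action $\mathrm{guess}_j$ pays $1$ if the state is $j$, and then resamples the state uniformly. An ordinary agent earns $1$ per step, whereas $g^*=1/n$. Now add actions $\mathrm{write}_j$ that pay nothing and move to state $j$. They are useless to an ordinary agent, but they raise the value without erasure to
$$
g^*=\frac{\log n}{\log(n^2-n+1)}>\frac12 .
$$

To see this, put $K=n^2-n+1$. Let $x$ be the probability of guessing and $y$ the expected reward. Then $H(S'\mid A)=x\log n$. Given $\mathrm{guess}_j$, bound the entropy of $S$ by its cross-entropy against the law with mass $K/n^2$ at $j$ and $1/n^2$ elsewhere. This gives
$$
H(S\mid A)\le 2x\log n-y\log K+(1-x)\log n,
$$
and hence $y\le\log n/\log K$. Equality holds with these conditional laws, uniform $j$, writes independent of $S$, and $x=n^2\log n/(K\log K)$. This $x$ is below $1$ because $K\ge3n^2/4\ge n^{3/2}$. By Corollary 1, training the basis does not change either value.

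### 4.3 Convergence in the memory size

**Definition 2 (Regular environment).** A communicating environment is *regular* if both conditions below hold.

1. It has the form $\mathcal E(\rho)=\sum_a\mathcal E_a(\langle a|\rho|a\rangle)\otimes|a\rangle\langle a|$, and $R$ commutes with each $E_a=I\otimes|a\rangle\langle a|$. For some $p>0$, each $\mathcal E_a$ equals $(1-p)\mathcal E_a'+p\,\tau_a\operatorname{Tr}(\cdot)$, with a channel $\mathcal E'_a$ and a state $\tau_a$.
2. It is cooling, and (2) has a unique maximizer $\rho^*$, which is positive definite.

The first condition holds for every MDP with positive transition probabilities.

Let $\lambda$ be the Lagrange multiplier of the entropy constraint. Put $J=-\log\rho^*$ and $J'=-\log\mathcal E\rho^*$, the latter on its support. For Hermitian block operators $\xi$, define
$$
\ell_s(\xi)=\operatorname{Tr}\xi_sJ_s-\operatorname{Tr}(\mathcal E\xi)_sJ'_s,\qquad \ell=\sum_s\ell_s,\qquad V(\xi)=\tfrac12\big(\operatorname{Tr}\xi J^2-\operatorname{Tr}(\mathcal E\xi)J'^2\big).
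$$
Collect these in the linear maps $\Lambda=((b_s)_s,\ell)$ and $\Theta=((\ell_s)_s,V)$. Let $\Gamma''$ be the Hessian at $\rho^*$ of
$$
\Gamma(\rho)=\ell(\rho)-\Delta(\rho)=D(\rho\|\rho^*)-D(\mathcal E\rho\|\mathcal E\rho^*),
$$
and set
$$
\kappa=\min\{\Gamma''(\xi,\xi):\ \Lambda(\xi)=\Theta(\rho^*)\}. \tag{3}
$$

**Theorem 3 (Sharp finite-memory correction).** *In a regular environment, $\lambda>0$ and*
$$
\lim_{m\to\infty}(g^*-\underline u_m)\log^2m=\lim_{m\to\infty}(g^*-\overline u_m)\log^2m=2\pi^2\lambda\kappa .
$$
*Furthermore, $\kappa>0$ unless $\Theta(\rho^*)$ lies in the span of the vectors $\Lambda(E_a\rho^*E_a)$.*

Intuitively, the surprisal of the memory is confined to $[0,\log m]$, so its density $f$ must taper at both ends. Preserving the spectrum of every block then forces a deviation from $\rho^*$ proportional to $f'/f$. The cost is $\lambda\kappa/2$ times the Fisher information of $f$, whose minimum is $4\pi^2/\log^2m$. Appendix D gives the proof.

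**Example 2.** Take states $s\in\{0,1,2\}$, with arithmetic modulo 3, and two actions. Put $q(0\mid s)=(s+1)/4=1-q(1\mid s)$, and let
$$r(s,a)=\log q(a\mid s),\qquad P(s'\mid s,a)=\tfrac23\,q(a\mid s'-1).$$
For $\rho^*(s,a)=q(a\mid s)/3$, direct calculation gives $\operatorname{Tr}R(\rho^*-\rho)=\Gamma(\rho)+\Delta(\rho)$. The function $\Gamma$ vanishes only on reweightings of the two actions in $\rho^*$. Since $b(E_0\rho^*E_0)\propto(-2,1,1)$, the only balanced reweighting is $\rho^*$ itself. Also $\mathcal E\nu=\mathcal E\rho^*\ne\nu$. So the environment is regular, with $\lambda=1$.

Here $(\ell_s(\rho^*))_s$ is a nonzero multiple of $(0,1,-1)$, so $\kappa>0$. Yet $\rho^*$ and $\mathcal E\rho^*$ have identical spectra. The correction is invisible to the variance of surprisal, and comes from the agent's inability to move probability between states.

## 5 Conclusion and future work

We determined the long-run value of an agent that conditions on its environment but never erases. A single entropy inequality separates it from ordinary planning. Unital operations add nothing to unitary ones, and in regular environments the finite-memory correction has an explicit leading term. For the framework of [TH26], this means that even a globally optimal CPQC can miss the ordinary optimum by a constant. Closing that gap requires a non-unital CQC, such as one that resets the action register, or a number of memory qubits proportional to the horizon.

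**Limitations and future work.** For a single CPQC with a trainable basis, (2) is exact under Corollary 1(3), but in general we prove only that its one-block version is an upper bound. Our results concern optimal values in a known environment. They give no gate counts or training guarantees, and Theorem 1 does not compute the unitary efficiently. The exact rate in $m$ remains open for environments that are not regular or have $\kappa=0$.

## Appendix A: Permutation policies

We prove the second claim of Theorem 1. Let $\omega$ be the occupancy state of a unital policy, and put $\omega_{s,a}=\langle s,a|\omega|s,a\rangle$, an operator on $M$. Let $\tilde\omega$ be the diagonal state whose $(s,a)$ part lists the eigenvalues of $\omega_{s,a}$ in decreasing order, starting at $|0\rangle$. It has the same reward as $\omega$.

The state $X(\omega)$ is the direct sum of the operators
$$
X(\omega)_{s',a}=(1-\gamma)\rho_0(s',a)|0\rangle\langle0|+\gamma\sum_sP(s'\mid s,a)\,\omega_{s,a}.
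$$
Ky Fan's inequality gives $X(\tilde\omega)_{s',a}\succ X(\omega)_{s',a}$. Direct sums preserve majorization, and both the policy and dephasing of $A$ are unital. Hence
$$
X(\tilde\omega)_s\succ X(\omega)_s\succ\omega_s\succ\tilde\omega_s .
$$
So some doubly stochastic policy maps $X(\tilde\omega)$ to $\tilde\omega$. By (1), its occupancy state is $\tilde\omega$.

Now apply the first part of the proof of Theorem 1 to this policy, working only with diagonal operators. The rearrangement $X\mapsto X^\downarrow$ is then a permutation within each block. ∎

## Appendix B: Proof of Theorem 2, first part

### B.1 The upper bound

Allow a different unital policy at each step, and let $\bar\omega_t=\operatorname{Tr}_M\omega_t$. Data processing for the mutual information with $M$, followed by unitality, gives
$$
\Delta(\bar\omega_t)\ge H(\omega_t)-H(\mathcal E\omega_t)\ge H(\omega_t)-H(\omega_{t+1}).
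$$
Policies preserve block traces, so $b_s(\bar\omega_t)=\operatorname{Tr}(\omega_t)_s-\operatorname{Tr}(\omega_{t+1})_s$.

Any sequence $x_t\in[0,B]$ satisfies $|\sum_t\gamma^t(x_t-x_{t+1})|\le B$. By concavity of $\Delta$, the state $\rho=(1-\gamma)\sum_t\gamma^t\bar\omega_t$ therefore obeys
$$
|b_s(\rho)|\le1-\gamma,\qquad \Delta(\rho)\ge-(1-\gamma)\log(m\dim\mathcal H).
$$
The normalized return is $\operatorname{Tr}R\rho$. As $\gamma\to1$ with $(1-\gamma)\log m\to0$, every limit point of $\rho$ is feasible for (2). ∎

### B.2 Achievability when $\mathcal E\nu=\nu$

Let $\rho$ maximize (2). The state $\nu$ commutes with all block operators, so
$$
D(\rho\|\nu)=\int_0^\infty\big[\operatorname{Tr}(\rho-t\nu)_+-(1-t)_+\big]\frac{dt}t ,
$$
and likewise for $\mathcal E\rho$. Since $\mathcal E\nu=\nu$, we have $\operatorname{Tr}(\mathcal E\rho-t\nu)_+\le\operatorname{Tr}(\rho-t\nu)_+$ for each $t$. On the other hand, balance gives $D(\mathcal E\rho\|\nu)-D(\rho\|\nu)=\Delta(\rho)\ge0$. By continuity, equality holds for every $t$.

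Let $F_t$ and $F'_t$ project onto the positive parts of $\rho-t\nu$ and $\mathcal E\rho-t\nu$. The equality says that
$$\operatorname{Tr}\mathcal E^\dagger(F'_t)(\rho-t\nu)=\operatorname{Tr}(\rho-t\nu)_+,$$
where the adjoint is taken on block operators. When $\rho-t\nu$ is invertible, this forces $\mathcal E^\dagger(F'_t)=F_t$. Thus $\mathcal E(\nu F_t)$ is supported in $F'_t$, and $\mathcal E(\nu(I-F_t))$ is supported in $I-F'_t$. Their sum is $\nu$, so $\mathcal E(\nu F_t)=\nu F'_t$.

The identity $\rho=\int_0^\infty\nu F_t\,dt$ now becomes a finite sum $\rho=\sum_jc_j\nu F_j$, with $c_j>0$ and $\mathcal E(\nu F_j)=\nu F'_j$. Balance says that
$$
\sum_jc_j(\operatorname{rank}F_{j,s}-\operatorname{rank}F'_{j,s})=0\quad\text{for all }s.
$$
This system has integer coefficients. It therefore has arbitrarily large positive integer solutions $(k_j)$ whose direction is arbitrarily close to that of $(c_j)$.

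Decompose the memory into $|0\rangle$ and subspaces with projectors $M_j$ of rank $k_j$. Put
$$
F=I\otimes|0\rangle\langle0|+\sum_jF_j\otimes M_j ,
$$
and define $F'$ in the same way from the $F'_j$. Then $\mathcal E(\nu F)=\nu F'$ and $\operatorname{rank}F_s=\operatorname{rank}F'_s$.

In block $s$, let the policy measure $\{F'_s,I-F'_s\}$ and output the maximally mixed state on $F_s$ or on $I-F_s$, respectively. This policy is unital. The initial state is supported in $F'$, so by induction every $(\omega_t)_s$ is proportional to $F_s$.

The block label thus follows a Markov chain. The chain is irreducible because $F\ge I\otimes|0\rangle\langle0|$, and its stationary law is proportional to $\operatorname{Tr}\nu F_s$. As $\gamma\to1$, the return tends to $\operatorname{Tr}R\nu F/\operatorname{Tr}\nu F$, which can be made arbitrarily close to $g^*$. Theorem 1 completes this case. ∎

## Appendix C: Proof of Theorem 2 for cooling environments

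Constants in this appendix may depend on the environment and on the fixed objects $\rho^\circ,\varrho,\varphi$ introduced below. They do not depend on the large integers $K$ and $L$.

### C.1 Resetting the memory

The first lemma is a form of algorithmic cooling [BMR+02, BGH13].

**Lemma 1.** *In a cooling environment, a unital policy with an auxiliary register of dimension $K$ can bring a given memory qubit to $|0\rangle$ in $O(K)$ steps. The failure probability is $e^{-\Omega(K)}$ from any initial state, and the rest of the memory is untouched.*

*Proof.* Some block $(\mathcal E\nu)_{s_0}$ is not a multiple of the identity. Let $q_j$ be its normalized eigenvalues, labeled so that $q_1>q_2$. Read the qubit and the auxiliary register together as an integer $k\in\{0,\dots,2K-1\}$, so that the qubit is $0$ exactly when $k<K$.

In block $s_0$, measure $k$ and the eigenvector label $j$. Then apply the permutation that exchanges $(1,k)$ with $(2,k-1)$ for $1\le k<2K$. In every block, finish by completely depolarizing $\mathcal H_s$. All these operations are unital.

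The block label follows the irreducible chain $P_\nu$, and the process on $\mathcal H$ regenerates at each visit to $s_0$. After the first visit, the outcomes $j$ are therefore independent and identically distributed. By the ergodic theorem, their law is $q$. So at each visit $k$ moves down with probability $q_1$ and up with probability $q_2$, except when blocked at an endpoint.

For a fixed $x>1$ close to $1$, there is $\beta<1$ with $\mathbb E[x^{k_{\rm new}}\mid k]\le\beta x^k+1$. After $n$ such moves,
$$
\Pr(k\ge K)\le\beta^nx^K+x^{-K}/(1-\beta).
$$
This is $e^{-\Omega(K)}$ once $n\ge C_1K$, for a suitable $C_1$. In $C_2K$ steps, with $C_2$ large, the chain visits $s_0$ more than $C_1K$ times, except with probability $e^{-\Omega(K)}$. A union bound over the number of visits finishes the proof. ∎

**Lemma 2.** *Let the environment be cooling. Suppose that for each large $L$ there are a block state $\omega$, with memory dimension at most $L^8e^L$, and a unital policy $\Pi$ such that*
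$$\|\Pi\mathcal E\omega-\omega\|_1=O(L^{-8}).$$
*Suppose also that $\bar\omega=\operatorname{Tr}_M\omega$ converges to a positive definite state. Then*
$$\underline u_m\ge\operatorname{Tr}R\bar\omega-O(L^{-3})$$
*for some $m$ with $\log m\le L+O(\sqrt L)$.*

*Proof.* Let $n_0$ be the period of $P_\nu$. Embed the memory of $\omega$ in qubits, and add $O(\sqrt L)$ spare registers of dimension at least $\dim\mathcal H$. Repeat the following cycle.

1. *Reset.* Apply Lemma 1 with $K=L$ to each of these $O(L)$ qubits. This takes $O(L^2)$ steps and leaves them blank, up to trace distance $e^{-\Omega(L)}$.
2. *Mix.* Draw $j$ uniformly from $\{0,\dots,n_0-1\}$ by depolarizing a register. For $\lceil\sqrt L\rceil+j$ steps, when in block $s$, prepare $\bar\omega_s/\operatorname{Tr}\bar\omega_s$ in a new spare register and swap it into $\mathcal H_s$.
3. *Load.* Use another spare register to blank $\mathcal H_s$, and prepare $\omega_s/\operatorname{Tr}\omega_s$.
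4. *Work.* Apply $\Pi$ for $L^5$ steps. Then idle for $n_0-j$ steps, so that the cycle has a fixed length.

Any state can be prepared from a blank one by a mixture of unitaries, so every step is unital. A clock register, measured and incremented cyclically, makes the procedure a single stationary unital policy. The total memory satisfies $\log m\le L+O(\sqrt L)$.

During mixing, the block label follows $P_{\bar\omega}$, whose nonzero entries are bounded below uniformly in $L$. After averaging over $j$, any two initial laws therefore end within $e^{-\Omega(\sqrt L)}$ of each other. The law $(\operatorname{Tr}\omega_s)_s$ moves by $\|b(\bar\omega)\|_1=O(L^{-8})$ per step, because $\Pi$ preserves block traces. So the loaded state, averaged over $j$, is within $O(L^{-7})$ of $\omega$.

Each working step adds $O(L^{-8})$ to this distance, which therefore stays $O(L^{-3})$. The other phases occupy a fraction $O(L^{-3})$ of the cycle. From any starting state, the average reward over a cycle is thus at least $\operatorname{Tr}R\bar\omega-O(L^{-3})$. Apply Theorem 1 and let $\gamma\to1$. ∎

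### C.2 Almost invariant states

Call a block state $\rho^\circ$ *admissible* if it is positive definite and balanced, has $\eta:=\Delta(\rho^\circ)\ge0$, and does not maximize $\Delta$ among balanced states. Let $\mathcal Z=\{((y_s)_s,t):\sum_sy_s=0\}$.

At an admissible state, the map $\Psi=(b,\Delta-\eta)$ from block states to $\mathcal Z$ has a surjective differential. Indeed, reweighting the blocks produces every direction of $b$, by irreducibility. By concavity, $d\Delta$ is nonzero along some balanced direction. Fix a smooth local right inverse $\varrho$ of $\Psi$ with $\varrho(0)=\rho^\circ$. The support of $\mathcal E\rho$ is the same for all $\rho>0$, so all functions of $\rho$ used below are smooth near $\rho^\circ$.

Fix a probability density $\varphi$ on $[0,1]$ that equals $x^{40}(1-x)^{40}$ times a smooth positive function. On $I_L=[\sqrt L,L-\sqrt L]$, put
$$
f(h)=\frac{\varphi(h/L)}L,\qquad \theta=\frac{f'}f,\qquad \delta(h)=\min(h,L-h),\qquad \nabla=-(\partial_h+\theta).
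$$
All integrals in $h$ are over $I_L$. We have $\int f=1-O(L^{-20})$ and $\int f\delta^{-j}=O(L^{-j})$ for $j\le40$. At the endpoints of $I_L$, $f=O(L^{-21})$.

Let $\mathcal O_j$ be the class of smooth functions, depending on $L$, whose $n$-th derivative is $O(\delta^{-j-n})$ for each $n\ge0$. Then $\theta\in\mathcal O_1$ and $\nabla\mathcal O_j\subset\mathcal O_{j+1}$. Finally, define
$$
A_{j,s}(\rho)=\frac1{j!}\Big[\operatorname{Tr}\rho_s(-\log\rho_s)^j-\operatorname{Tr}(\mathcal E\rho)_s\big(\eta-\log(\mathcal E\rho)_s\big)^j\Big].
$$
Note that $\Psi=((A_{0,s})_s,\sum_sA_{1,s})$. Put $\Theta^\circ=((A_{1,s}(\rho^\circ))_s,\sum_sA_{2,s}(\rho^\circ))$, which lies in $\mathcal Z$.

**Lemma 3.** *For large $L$, there are a function $z:I_L\to\mathcal Z$, a block state $\omega$ with memory dimension at most $L^8e^L$, and a unital policy $\Pi$ with the following properties. Writing $\rho_h=\varrho(z(h))$:*

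- *(a) $z-\theta\,\Theta^\circ\in\mathcal O_2$ and $\int fz=O(L^{-20})$;*
- *(b) $\operatorname{Tr}_M\omega=\int f\rho_h\,dh+O(L^{-8})$;*
- *(c) $\|\Pi\mathcal E\omega-\omega\|_1=O(L^{-8})$.*

*Proof.* We will attach the state $\rho_h$ to memory states of surprisal about $h$. The function $z$ is chosen so that, in each block, the environment shifts the law of the total surprisal by $-\eta$.

*Step 1: choice of $z$.* For $z\in\mathcal O_1$, evaluate each $A_{j,s}$ at $\varrho(z(h))$. Let $B_s=\sum_{j=1}^{40}\nabla^{j-1}A_{j,s}$, and let $\bar B$ be its mean over $s$. Define
$$
\mathcal Tz=-\nabla\Big((B_s-\bar B)_s,\ \sum_s\sum_{j=2}^{40}\nabla^{j-2}A_{j,s}\Big).
$$
The map $\mathcal T$ preserves $\mathcal O_1$. By the chain rule, $z-\tilde z\in\mathcal O_j$ implies $\mathcal Tz-\mathcal T\tilde z\in\mathcal O_{j+1}$. Take $z=\mathcal T^{40}0$. Then $z-\mathcal Tz\in\mathcal O_{40}$, and both $z-\mathcal T0$ and $\mathcal T0-\theta\Theta^\circ$ lie in $\mathcal O_2$. Since $f\,\mathcal Tz$ is the derivative of $f$ times a bounded function, (a) follows.

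By construction, $z-\mathcal Tz=((A_{0,s}+\nabla B_s-\nabla\bar B)_s,\sum_sB_s)$. Therefore
$$
\sum_{j=0}^{40}\nabla^jA_{j,s}=A_{0,s}+\nabla B_s\in\mathcal O_{40}. \tag{4}
$$

*Step 2: Fourier transforms.* Define measures $\mu_s$ and $\mu'_s$ on the real line by
$$
\int\psi\,d\mu_s=\int f\operatorname{Tr}\big[(\rho_h)_s\,\psi\big(h-\log(\rho_h)_s\big)\big]dh,
$$
$$
\int\psi\,d\mu'_s=\int f\operatorname{Tr}\big[(\mathcal E\rho_h)_s\,\psi\big(h+\eta-\log(\mathcal E\rho_h)_s\big)\big]dh.
$$
The Fourier transform of $\mu_s-\mu'_s$ is $\int fe^{ikh}Z\,dh$, where
$$
Z(h,k)=\operatorname{Tr}(\rho_h)_s^{1-ik}-e^{ik\eta}\operatorname{Tr}(\mathcal E\rho_h)_s^{1-ik}.
$$
We claim that it is $O(L^{-20})$, uniformly in real $k$. Inside such integrals, integration by parts exchanges multiplication by $ik$ with $\nabla$, up to boundary terms.

For $|k|\le L^{-1/2}$, expand $Z=\sum_{j\le40}(ik)^jA_{j,s}+O(|k|^{41})$. Replace $(ik)^j$ by $\nabla^j$ and use (4). The boundary terms are $O(L^{-21})$.

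For $|k|\ge L^{-1/2}$, use $|\nabla^jZ|=O((1+|k|)^j\delta^{-j})$ and integrate by parts 40 times. The remaining integral is $O((1+|k|^{-1})^{40}L^{-40})$, and each boundary term is $O(|k|^{-1}L^{-21})$. This proves the claim.

*Step 3: Lipschitz test functions.* Both measures are supported in an interval of length $O(L)$. Let $\psi$ be 1-Lipschitz with $|\psi|\le1$. Cut it off outside that interval, and convolve it with a Gaussian of width $L^{-8}$. This changes its integrals by $O(L^{-8})$, and the Fourier transform of the result has $L^1$ norm $O(L^9)$. By Step 2,
$$
\int\psi\,d(\mu_s-\mu'_s)=O(L^{-8}),\quad\text{uniformly in }\psi. \tag{5}
$$

*Step 4: a finite memory.* Divide $I_L$ into consecutive intervals of mass $L^{-8}$ under $e^hf(h)\,dh$, discarding the last incomplete one. There are at most $L^8e^L$ intervals. Choose a point $h_i$ in each, and put
$$
\omega=L^{-8}\sum_ie^{-h_i}\rho_{h_i}\otimes|i\rangle\langle i| .
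$$
For any function $G$ whose supremum and total variation are $O(1)$,
$$
L^{-8}\sum_iG(h_i)=\int Ge^hf\,dh+O(L^{-8}).
$$
Taking $G=e^{-h}\rho_h$ gives (b). In particular, normalizing $\omega$ changes it by only $O(L^{-8})$.

Next take $G=\operatorname{Tr}(e^{-h}(\rho_h)_s-e^{-u})_+$ and $G=\operatorname{Tr}(e^{-h}(\mathcal E\rho_h)_s-e^{\eta-u})_+$. Their variations are bounded uniformly in $u\in\mathbb R$. The corresponding integrals are those of $\psi(y)=(1-e^{y-u})_+$ against $\mu_s$ and $\mu'_s$. With $t=L^{-8}e^{-u}$, equation (5) gives
$$
\operatorname{Tr}(\omega_s-t)_+=\operatorname{Tr}((\mathcal E\omega)_s-e^\eta t)_++O(L^{-8}),
$$
uniformly in $t>0$, and hence also at $t=0$.

*Step 5: the policy.* Let $x$ and $y$ be the decreasingly sorted spectra of $\omega_s$ and $(\mathcal E\omega)_s$. The sum of the $k$ largest entries of $x$ equals $\min_{t\ge0}[kt+\sum_i(x_i-t)_+]$. Since $\eta\ge0$, Step 4 gives an $\varepsilon=O(L^{-8})$ such that these sums exceed those of $y$ by at most $\varepsilon$, and the totals differ by at most $\varepsilon$.

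Hence $x\le B(y+\varepsilon e_1)$ for some doubly stochastic $B$. Comparing totals gives $\|By-x\|_1\le3\varepsilon$. Let $\Pi_s$ measure in the eigenbasis of $(\mathcal E\omega)_s$, apply $B$ to the outcome, and prepare the corresponding eigenvector of $\omega_s$. This channel is unital and satisfies (c). ∎

### C.3 Completing the proof

By Lemmas 2 and 3, $\lim_m\underline u_m\ge\operatorname{Tr}R\rho^\circ$ for every admissible $\rho^\circ$. It remains to find admissible states whose reward is close to $g^*$.

Mix a maximizer of (2) with a small amount of $\nu$. The result $\rho$ is positive definite and balanced, and $\Delta(\rho)>0$. It is admissible unless it maximizes $\Delta$ among balanced states.

In that case, choose a unit vector in each block, and weight these vectors by a stationary law of the chain they induce. This gives a balanced state $\rho^\sharp$ whose entropy is that of its block label, so $\Delta(\rho^\sharp)\le0$. On the segment from $\rho$ to $\rho^\sharp$, the function $\Delta$ is continuous and nonconstant, and it is analytic except possibly at $\rho^\sharp$. So the segment contains admissible states arbitrarily close to $\rho$. ∎

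## Appendix D: Proof of Theorem 3

### D.1 The optimizer

The state $\nu$ is strictly feasible, so a multiplier $\lambda\ge0$ exists. If $\lambda=0$, the linear reward would have an interior maximum on the balanced states and would be constant there. All balanced states near $\nu$ would then be optimal, contradicting uniqueness. Hence $\lambda>0$ and $\Delta(\rho^*)=0<\Delta(\nu)$. In particular, $\rho^*$ is admissible.

The differential of $\Delta$ at $\rho^*$ is $\ell$. The optimality conditions therefore give a vector $w$ such that
$$
g^*-\operatorname{Tr}R\rho=\lambda\ell(\rho)+w\cdot b(\rho)\quad\text{for all block states }\rho. \tag{6}
$$

Dephasing the action preserves feasibility and reward. By uniqueness, $\rho^*=\sum_a\rho^*_a$, where $\rho^*_a=E_a\rho^*E_a$. The function $\Gamma$ vanishes on positive combinations of the $\rho^*_a$. It follows that
$$
\sum_ac_a\Lambda(\rho^*_a)=0\quad\Longrightarrow\quad c_a\text{ does not depend on }a. \tag{7}
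$$
Otherwise, normalizing $\sum_a(1+tc_a)\rho^*_a$ for small $t$ would give a second maximizer, by (6).

Extend $\Gamma$ to positive block operators on $\mathcal H\otimes M$ by
$$\Gamma(\omega)=\ell(\operatorname{Tr}_M\omega)-H(\omega)+H(\mathcal E\omega).$$
This function is convex and homogeneous of degree one. On $\mathcal H$, both $\Gamma$ and $d\Gamma$ vanish at $\rho^*$.

The program (3) is feasible because $\Lambda$ maps onto $\mathcal Z$ and $\Theta(\rho^*)\in\mathcal Z$. Since $\rho^*$ lies in the kernels of both $\Lambda$ and $\Gamma''$, there is a traceless minimizer $\xi^*$. If $\Theta(\rho^*)=0$, we take $\xi^*=0$. Minimality gives a vector $\zeta$ with
$$
\Gamma''(\xi^*,\cdot)=\zeta\cdot\Lambda(\cdot),\qquad \zeta\cdot\Theta(\rho^*)=\kappa. \tag{8}
$$

### D.2 Achievability

Apply Lemma 3 with $\rho^\circ=\rho^*$, so that $\eta=0$ and $\Theta^\circ=\Theta(\rho^*)$. Choose the right inverse so that $d\varrho(0)\Theta^\circ=\xi^*$. Then $\rho_h=\rho^*+\theta\xi^*+O(\delta^{-2})$, and so $\Gamma(\rho_h)=\kappa\theta^2/2+O(\delta^{-3})$.

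By (6),
$$g^*-\operatorname{Tr}R\rho_h=\lambda\Gamma(\rho_h)+(w,\lambda)\cdot z(h).$$
By Lemma 3(a), the last term integrates against $f$ to $O(L^{-20})$. Lemma 2 then gives
$$
g^*-\underline u_m\le\frac{\lambda\kappa}{2L^2}\int_0^1\frac{\varphi'^2}{\varphi}\,dx+O(L^{-3}),\qquad \log m\le L+O(\sqrt L).
$$
The permitted functions $\sqrt\varphi$ approximate $\sqrt2\sin\pi x$ in the Sobolev space $H^1_0(0,1)$. So the integral can be made arbitrarily close to $4\pi^2$. By monotonicity in $m$,
$$\limsup_{m\to\infty}\,(g^*-\underline u_m)\log^2m\le2\pi^2\lambda\kappa.$$

### D.3 Converse

Put $L=\log m$. For fixed $m$, let $\gamma\to1$ in (1) along optimal unitary policies. By compactness, there is a block state $\omega$ with $\operatorname{Tr}R\omega=\overline u_m$ such that $\omega_s$ and $(\mathcal E\omega)_s$ have the same spectrum for every $s$. By (6),
$$g^*-\overline u_m=\lambda\Gamma(\omega).$$
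It therefore suffices to prove $\liminf L^2\Gamma(\omega)\ge2\pi^2\kappa$. We may pass to a sequence $m\to\infty$ along which $L^2\Gamma(\omega)$ has a finite limit.

*Step 1: a reference state.* Define
$$\sigma_a=\frac{\operatorname{Tr}_{\mathcal H}(E_a\omega)}{\operatorname{Tr}\rho^*_a},\qquad \omega^0=\sum_a\rho^*_a\otimes\sigma_a,\qquad K=-\sum_aE_a\otimes\log\sigma_a.$$
The support of $\omega^0$ contains that of $\omega$. On the respective supports, $-\log\omega^0=J+K$ and $-\log\mathcal E\omega^0=J'+K$. The environment preserves the expectation of $K$, so
$$
\Gamma(\omega)=D(\omega\|\omega^0)-D(\mathcal E\omega\|\mathcal E\omega^0)\ge p\,D(\omega\|\omega^0). \tag{9}
$$
For the inequality, note that the component of $\mathcal E$ that outputs $\tau_a$ maps $\omega$ and $\omega^0$ to the same state, and apply joint convexity and data processing. Both relative entropies in (9) are thus $O(L^{-2})$.

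Let $i=(a,e)$ range over the actions and the orthonormal eigenvectors $e$ of $\sigma_a$ with positive eigenvalue. Write that eigenvalue as $\exp(-Lx_i)$. Define positive block operators on $\mathcal H$ by
$$
W_i=\langle e|E_a\omega E_a|e\rangle,\qquad W_i^0=\exp(-Lx_i)\,\rho^*_a .
$$
Then $\sum_i\operatorname{Tr}W_i=1$, and Pinsker's inequality gives $\sum_i\|W_i-W_i^0\|_1=O(1/L)$.

*Step 2: conservation of the spectra.* Let $\chi$ be a fixed smooth function with compactly supported derivative. Put $\psi(y)=L\chi(y/L)$ and $G(t)=t\,\psi(-\log t)$. Then $|tG''(t)|\le C$ uniformly in $L$, so both functions $Ct\log t\pm G(t)$ are convex.

By Klein's inequality, linearizing $\operatorname{Tr}G$ at $\omega^0_s$ has error at most $C\,D(\omega\|\omega^0)$. Thus
$$
\operatorname{Tr}G(\omega_s)=\operatorname{Tr}\omega_s\psi(J+K)-\operatorname{Tr}(\omega_s-\omega^0_s)\psi'(J+K)+O(L^{-2}).
$$
The bounded operator $J$ commutes with $K$. Taylor expansion gives
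$$
\operatorname{Tr}G(\omega_s)=\sum_i\operatorname{Tr}(W_i)_s\Big[L\chi(x_i)+\chi'(x_i)J+\frac{\chi''(x_i)}{2L}J^2\Big]-\sum_i\chi'(x_i)\operatorname{Tr}(W_i-W_i^0)_s+O(L^{-2}).
$$
The same formula holds for $\mathcal E\omega$, with $\mathcal EW_i$, $\mathcal EW_i^0$ and $J'$. The two left sides are equal, because the spectra are equal.

Let $\beta$ be smooth and compactly supported, and subtract the two formulas. First take $\chi=\beta$ and divide by $L$. Then take $\chi'=\beta$ and sum over $s$, using $\sum_sb_s=0$. Together these give
$$
\sum_i\beta(x_i)\Lambda(W_i)+\frac1L\sum_i\beta'(x_i)\Theta(W_i)=O(L^{-2}). \tag{10}
$$

*Step 3: the limiting law of the surprisal.* For each $a$, consider the measure $\sum_{i=(a,e)}\exp(-Lx_i)\,\delta_{x_i}$. Its mass is bounded, and all its atoms satisfy $x_i\ge-O(1/L)$. For $\alpha>0$, its mass above $1+\alpha$ is at most $m\exp(-(1+\alpha)L)=\exp(-\alpha L)$.

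Along a subsequence, these measures converge weakly to measures $\mu_a$ on $[0,1]$. By Step 1,
$$\sum_i\beta(x_i)W_i\to\sum_a\rho^*_a\int\beta\,d\mu_a.$$
Equations (10) and (7) show that all the $\mu_a$ equal one measure $\mu$. Taking traces shows that $\mu$ is a probability measure. Hence
$$
\sum_i\beta(x_i)W_i\longrightarrow\rho^*\int\beta\,d\mu. \tag{11}
$$

*Step 4: the cost.* The function $\Gamma$ is invariant under independent phases on the vectors $|a\rangle\otimes|e\rangle$. Averaging over these phases and using convexity gives $\Gamma(\omega)\ge\sum_i\Gamma(W_i)$.

A convex homogeneous function dominates its tangent functionals. So for small $t$ and every positive block operator $W$, equation (8) gives
$$
\Gamma(W)\ge d\Gamma_{\rho^*+t\xi^*}(W)=t\,\zeta\cdot\Lambda(W)+t^2\,T(W)+O(|t|^3\operatorname{Tr}W),
$$
where $T$ is a fixed linear functional. Equality holds at $W=\rho^*+t\xi^*$. Comparing the coefficients of $t^2$ there gives $\kappa/2=\kappa+T(\rho^*)$, so $T(\rho^*)=-\kappa/2$.

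Apply this inequality to $W_i$ with $t=\beta(x_i)/L$, and sum over $i$. By (10) and (11),
$$
L^2\Gamma(\omega)\ge-\sum_i\beta'(x_i)\,\zeta\cdot\Theta(W_i)+\sum_i\beta(x_i)^2\,T(W_i)-O(1/L)\ \longrightarrow\ \kappa\int\Big(-\beta'-\frac{\beta^2}2\Big)d\mu .
$$
For $0<\alpha<\pi$, choose $\beta(x)=-2\alpha\tan(\alpha(x-\tfrac12))$ on a neighborhood of $[0,1]$. There, $-\beta'-\beta^2/2=2\alpha^2$. Letting $\alpha\to\pi$ gives $\lim L^2\Gamma(\omega)\ge2\pi^2\kappa$. Together with Section D.2, this proves both limits in Theorem 3.

Finally, inequality (9) holds for every block state. With trivial memory, it combines with Pinsker's inequality to show that the kernel of $\Gamma''$ lies in the span of the $\rho^*_a$. Thus $\kappa=0$ forces $\Theta(\rho^*)\in\operatorname{span}\{\Lambda(\rho^*_a)\}$. ∎
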